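# How Far Excitation Alone Can Go toward Lock-In

Claude

*Autonomous unpublished manuscript*

## Abstract

Azeredo da Silveira and Berry showed that weak positive correlations can lock the spike counts of two neural pools together and thereby remove discrimination errors. We ask whether this requires inhibition. We consider two pools of $n$ binary neurons with firing probabilities $p\ge\frac12$ and $q=1-p$, read out by comparing their spike counts, with correlations of order $1/n$ or less and $n$ large.

An equilibrium network with excitatory couplings, hidden neurons allowed, can asymptotically at most halve the variance of the count difference. Its best error exponent is exactly $(p-q)\ln(p/q)$, which vanishes as $p\to\frac12$. General excitatory circuits, with no restriction on size, do much better: their best error exponent is exactly $\ln(1/q)$. One such circuit has homogeneous pools, is locked in with probability tending to one, and attains this exponent even when the mean counts differ by only two spikes.

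## Author Summary

Positive correlations suggest shared excitation, so one might expect excitation to suffice for any code built from them. For a code that compares two pools of neurons, the answer depends on the wiring. A weakly correlated excitatory network in thermal equilibrium removes at most about half of the noise that matters. An idealized feedforward excitatory circuit can remove almost all of it, by giving each pool a copy of the other's fluctuations. Even that circuit has an error floor, whose exponential rate we determine.

## Introduction

The error of a two-pool code is governed by fluctuations in the difference $k_1-k_2$ between the spike counts of the pools. Azeredo da Silveira and Berry [1] observed that these fluctuations disappear when cross-pool correlations exceed within-pool correlations by an amount of order $1/n$. They called this limit *lock-in*. Near it, two stimuli can be told apart very reliably even if the mean counts differ by a few spikes. All the correlations involved are weak and positive, as is common in experiments.

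That work prescribes the correlations without specifying a circuit, and so does the later theory of optimal correlations [2]. Here we ask what a circuit can achieve if it contains no inhibition. Such circuits always produce nonnegative correlations, so the signs alone do not settle the matter. We find the optimal error exponents for two classes: equilibrium excitatory networks and arbitrary excitatory circuits.

## Results

We follow the symmetric setting of Ref. [1]. A response is a pattern $x\in\{0,1\}^N$, with $N=2n$. Under the Target stimulus, neurons fire with probability $p\ge\frac12$ in Pool 1 and $q=1-p$ in Pool 2. The Distracter exchanges these rates. We write $c_{ij}$ for the correlation coefficients and $c=\max_{i\ne j}c_{ij}$. Under Target, define

$$\delta=n(p-q),\qquad \rho=\frac{\operatorname{Var}(k_1-k_2)}{2npq},\qquad \varepsilon=P(k_1<k_2)+\tfrac12P(k_1=k_2).$$

Thus $\rho=1$ for independent neurons, $\rho=0$ at lock-in, and $\varepsilon$ is the error of the count readout. For equally likely stimuli with response laws $P$ and $P'$, the maximum likelihood error is $\varepsilon^*=\frac12\sum_x\min(P(x),P'(x))$.

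We call the pools *homogeneous* if the law is invariant under permutations within each pool. The correlations then take three values, $c_{11},c_{22},c_{12}$, indexed by pools.

In asymptotic statements, $n\to\infty$ and $p=p_n\to p_\infty\in[\frac12,1)$. We compare two classes of laws.

* An **excitatory circuit** produces $x$ as a nondecreasing function of finitely many independent random bits. We also include limits of such laws. This class covers threshold networks with nonnegative weights and independent additive noise, whether feedforward or recurrent, run from a fixed state on a fixed schedule.
* An **equilibrium excitatory network** has a law proportional to $\exp(\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j)$, with all $J_{ij}\ge0$ and arbitrary biases. It may contain any finite number of hidden neurons outside the two pools.

The second class is contained in the first. Both are closed under complementation, $x\mapsto\mathbf 1-x$. In all our constructions, the Distracter law is the complement of the Target law. The correlations are then exactly stimulus-independent, and $\varepsilon^*\le\varepsilon$.

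### Equilibrium Excitation Goes at Most Halfway to Lock-In

We consider three alternative conditions of weak correlation:

* **(A)** $c=o(\ln n/n)$, with arbitrary heterogeneity and hidden neurons.
* **(B)** $c\to0$, with homogeneous pools and arbitrary hidden neurons.
* **(C)** $c\to0$, with arbitrary heterogeneity and no hidden neurons.

**Theorem 1.** *An equilibrium excitatory network with homogeneous pools satisfies, for every $n\ge2$,*
$$\rho\ge\tfrac12\left(1-\tfrac{c_{11}+c_{22}}2\right).$$
*Any sequence of equilibrium excitatory networks obeying (A), (B) or (C) has $\liminf\rho\ge\frac12$.*

When $c_{11}=c_{22}$, we have $\rho=1-c_{11}-n(c_{12}-c_{11})$. Lock-in therefore requires $c_{12}-c_{11}=(1-c_{11})/n$, and Theorem 1 allows at most half of this excess.

### Equilibrium Excitation at Most Doubles the Error Exponent

Let $D=(p-q)\ln(p/q)$.

**Theorem 2.** *For sequences of equilibrium excitatory networks:*

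1. *Under (A), (B) or (C), $\varepsilon\ge e^{-nD-o(n)}$. If in addition $\delta=O(\sqrt n)$ and $\rho=O(1)$, then $\liminf\varepsilon>0$.*
2. *If the laws for both stimuli obey (B) or (C), then also $\varepsilon^*\ge e^{-nD-o(n)}$.*
3. *For each $\tau\in(0,1)$, there are homogeneous networks without hidden neurons that have $c=O(1/n)$ and $\varepsilon\le e^{-(1+\tau)nD/2+o(n)}$. If $p_\infty=\frac12$, they have $\rho\to1/(1+\tau)$.*

Letting $\tau\uparrow1$ shows that the exponent $D$ is sharp, and that the constant $\frac12$ in Theorem 1 cannot be raised.

Independent neurons have exponent $-\ln(4pq)$. With $m=p-q$,
$$D=2\sum_{j\ge1}\frac{m^{2j}}{2j-1}\le2\sum_{j\ge1}\frac{m^{2j}}j=-2\ln(4pq).$$
On the exponential scale, weak equilibrium excitation is therefore worth no more than doubling the number of independent neurons.

### Every Excitatory Circuit Has an Error Floor

**Theorem 3.** *For excitatory circuits, at every $n$ and every correlation strength,*
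$$\varepsilon\ge q^n,\qquad \varepsilon^*\ge(pq)^n.$$
*If $p_\infty>\frac12$, there are heterogeneous excitatory circuits with $c=O(1/n)$ and $\varepsilon^*=(1+o(1))(pq)^n$.*

In particular, exact lock-in with $\delta>0$ requires inhibition.

### A Feedforward Excitatory Circuit Nearly Locks In and Reaches the Floor

**Theorem 4.** *Suppose that $\delta=n(p-q)$ is an integer and $\delta\ge2$. For all large $n$, there is an excitatory circuit with homogeneous pools and firing probabilities exactly $p$ and $q$, such that*
$$nc_{11}\to1,\qquad nc_{22}\to1,\qquad nc_{12}\to2,\qquad \rho\to0,$$
$$P(k_1-k_2\neq\delta)\le e^{-n^{1/4}},\qquad \varepsilon=q^ne^{o(n)}.$$

The circuit starts from independent neurons and adds a few extra spikes to each pool. The number of extra spikes follows the fluctuation of the other pool's count. Their locations are chosen at random, by a rule that is itself excitatory.

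The optimal values of $-n^{-1}\ln\varepsilon$ are collected below. The last two rows are for correlations of order $1/n$ or less.

| Population | Exponent | $p=0.7$ | $p\to\frac12$ |
|---|---|---|---|
| Independent | $-\ln(4pq)$ | 0.174 | 0 |
| Equilibrium excitatory | $(p-q)\ln(p/q)$ | 0.339 | 0 |
| Any excitatory circuit | $\ln(1/q)$ | 1.204 | $\ln2$ |

The contrast is greatest when $\delta=2$. Equilibrium excitatory networks with $c=O(1/n)$ then have error bounded away from zero. The circuit of Theorem 4 has error $2^{-n+o(n)}$.

## Discussion

The most dramatic examples of Ref. [1] require inhibition, in the broad sense of some non-monotone operation.

* For $N=12$ and $p=0.7$, as in its Fig. 3A, no excitatory circuit has a count error below $7\times10^{-4}$.
* For $N=90$ and rates $0.5$ and $0.2$, as in its Fig. 2, the proof of Theorem 3 gives $\varepsilon^*\ge\frac12(0.4)^{45}\approx6\times10^{-19}$. This excludes an improvement by a factor of $10^{20}$.

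The underlying mechanism nevertheless survives without inhibition, as Theorem 4 shows.

### Relation with Earlier Work

Hu, Zylberberg and Shea-Brown [2] characterized noise-cancelling correlations among positive semidefinite covariance matrices. Our results concern the further restrictions imposed by the circuit that generates them. The cancellation of shared fluctuations by inhibitory feedback [3] is a different effect: here shared fluctuations are retained, and only the count difference is suppressed.

Our two classes are familiar in probability, and Kahn [4] discusses their relation. The lower bounds in Theorem 3 follow directly from Harris's inequality [5]. The factor $\frac12$ has a standard Gaussian counterpart: a precision matrix with nonpositive off-diagonal entries is dominated by twice its diagonal. Case (A) rests on the influence theorem of Graham and Grimmett [6]. The rule that places extra spikes in Theorem 4 is borrowed from uniform hashing [7], and its AND/OR form from comparator circuits [8].

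### Scope of the Results

Theorem 4 establishes possibility. Its gates are noiseless, and we make no claim about circuit size or anatomical plausibility. We have not determined the smallest value of $nc_{11}$ at which an excitatory circuit can approach lock-in. When heterogeneity and hidden neurons occur together, our equilibrium proofs require (A), and the error bound covers only the count readout.

## Models and Methods

Write $p_i\in\{p,q\}$ for the rate of neuron $i$, and $v=pq$. Constants $C$ and $\kappa$ are positive and may depend on $p_\infty$. "With high probability" means with probability tending to one.

### Conditional Firing Probabilities at Equilibrium

The law of an equilibrium excitatory network is positive and satisfies
$$P(x\vee y)P(x\wedge y)\ge P(x)P(y).\tag{1}$$
This property passes to marginals and conditional laws. It implies that increasing functions have nonnegative covariance, and that conditional firing probabilities increase with the conditioning values [6, 9].

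Let $f_i$ be the probability that neuron $i$ fires, given the other $N-1$ neurons of the two pools. Put
$$u_i=\ln\frac{f_i}{1-f_i}-\ln\frac{p_i}{1-p_i},\qquad R(x)=\sum_{i:\,x_i=0}|u_i|.$$

**Lemma 1.** *Under (A), (B) or (C), $\sum_i\operatorname{Var}f_i=o(n)$. Under (B) or (C), also $R/n\to0$ in probability. For homogeneous pools and $n\ge2$, a neuron in Pool $\mu$ has $\operatorname{Var}f_i\le vc_{\mu\mu}$.*

*Proof for homogeneous pools.* Take $i\ne j$ in Pool $\mu$, and let $y$ denote the other $N-2$ neurons. By symmetry, $E[x_i|y]=E[x_j|y]=:g$. Hence
$$vc_{\mu\mu}=\operatorname{Var}g+E\operatorname{Cov}(x_i,x_j|y).$$
The variables are binary and their conditional covariance is nonnegative, so
$$\operatorname{Var}(f_i|y)=\frac{\operatorname{Cov}(x_i,x_j|y)^2}{\operatorname{Var}(x_j|y)}\le\operatorname{Cov}(x_i,x_j|y).$$
Since $E[f_i|y]=g$, this gives $\operatorname{Var}f_i\le vc_{\mu\mu}$.

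Under (B), Chebyshev's inequality shows that each pool has at least $qn/2$ silent neurons with high probability. The silent neurons of one pool share the same value of $f_i$. Since $E\sum_i(f_i-p_i)^2=o(n)$, that value differs from $p_i$ by $o(1)$ in probability. Thus $R/n\to0$.

*Proof under (C).* Draw independent responses $x,x'$. Then
$$\ln\frac{P(x\vee x')P(x\wedge x')}{P(x)P(x')}$$
is the sum of $J_{ij}$ over the pairs on which one response is $(1,0)$ and the other is $(0,1)$. For small $c$, each pair does so with probability at least $2(q^2-c)^2\ge q^4/2$. The expectation of the logarithm is at most twice the entropy, hence at most $2N\ln2$. Therefore $\sum_{i<j}J_{ij}\le CN$.

Now $u_i$ equals $\sum_{j\ne i}J_{ij}x_j$ plus a constant, so
$$\sum_iE[(f_i-p_i)u_i]=\sum_i\operatorname{Cov}(x_i,u_i)=v\sum_{i\ne j}J_{ij}c_{ij}\le CcN.$$
The logistic function gives $(f_i-p_i)u_i\ge4(f_i-p_i)^2$ and $(f_i-p_i)u_i\ge\kappa\min(u_i^2,|u_i|)$. Consequently $\sum_i\operatorname{Var}f_i\le CcN$ and, by Cauchy–Schwarz, $ER\le C\sqrt c\,N$.

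*Proof under (A).* We use the following theorem [6]. For a positive law satisfying (1) and a nontrivial increasing event $A$, let $I(j)=P(A|x_j=1)-P(A|x_j=0)$. Then
$$\sum_jI(j)\ge\kappa P(A)(1-P(A))\ln\frac1{2\max_jI(j)}.\tag{2}$$

We may replace $c$ by $\max(c,1/n)$. Fix $i$, and apply (2) to $A_t=\{f_i>t\}$ under the law of the other neurons. Its influences $I_t(j)$ are nonnegative, and
$$\int_0^1I_t(j)\,dt=\operatorname{Cov}(f_i,x_j)/v=c_{ij}.$$

Put $b_t=P(t<f_i\le t+\sqrt c)/q$. For $s\in[t,t+\sqrt c]$ we have $I_s(j)\ge I_t(j)-b_t$. Integrating over $s$ gives $I_t(j)\le\sqrt c+b_t$ for every $j$. Since $\int b_t\,dt\le\sqrt c/q$, it follows that $\max_jI_t(j)\le c^{1/4}$ outside a set of $t$ of measure $Cc^{1/4}$.

Integrating (2) over the remaining $t$ yields
$$\operatorname{Var}f_i\le\int_0^1P(A_t)(1-P(A_t))\,dt\le Cc^{1/4}+\frac{CNc}{\ln(1/c)}=o(1).$$
The first inequality holds because the integral equals $\frac12E|f_i-f_i'|$, where $f_i'$ is an independent copy. ∎

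### Derivation of the Variance Bound (Theorem 1)

Conditional covariances are nonnegative, so
$$\operatorname{Var}(k_1-k_2)\ge E\operatorname{Var}(k_1|\text{Pool 2})\ge\sum_{i\in\text{Pool 1}}E\operatorname{Var}(x_i|\text{Pool 2})\ge\sum_{i\in\text{Pool 1}}(v-\operatorname{Var}f_i).$$
Averaging this with the corresponding bound for Pool 2 gives
$$\rho\ge\frac12\Big(1-\frac1{Nv}\sum_i\operatorname{Var}f_i\Big).$$
Both assertions follow from Lemma 1. ∎

### Derivations of the Equilibrium Error Rate (Theorem 2)

List Pool 1 first, and let $\pi_i(x)=P(x_i=1|x_1,\dots,x_{i-1})$. This function is increasing and has mean $p_i$. It is a conditional expectation of $f_i$, so its variance is at most $\operatorname{Var}f_i$.

With independent uniform variables $U_i$, the recursion $x_i=\mathbf1\{U_i<\pi_i(x)\}$ generates $P$. It is increasing in the variables $1-U_i$, which also shows that $P$ is the law of an excitatory circuit.

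*Part 1.* Choose a function $g$ with $\pi\le g(\pi)\le1$. Using the same $U_i$, set $z=x$ on Pool 1 and $z_i=\mathbf1\{U_i<g(\pi_i(z))\}$ on Pool 2. By induction, $z\ge x$.

Let $Q$ be the law of $z$, and let $\mathcal E=\{k_1<k_2\}$. The chain rule and data processing for relative entropy give
$$Q(\mathcal E)\ln\frac1{P(\mathcal E)}\le\ln2+n\sup_\pi\operatorname{kl}(g(\pi)\,\|\,\pi),\tag{3}$$
where $\operatorname{kl}$ is the relative entropy of Bernoulli laws.

Fix a small $\alpha>0$. Take $g(\pi)=p+2\alpha$ for $\pi\in[q-\alpha,p+2\alpha]$, and $g(\pi)=\pi$ otherwise. By Lemma 1, with high probability all but $o(n)$ neurons of Pool 2 have $\pi_i(x)\ge q-\alpha$. For these neurons, $z_i\ge\mathbf1\{U_i<p+2\alpha\}$. Hence $k_2(z)>(p+\alpha)n$ with high probability.

Since $c\to0$, also $k_1<(p+\alpha)n$ with high probability. Thus $Q(\mathcal E)\to1$. The supremum in (3) is $\operatorname{kl}(p+2\alpha\,\|\,q-\alpha)$, which tends to $D$ as $\alpha\to0$. This proves the exponential bound.

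Now suppose $\delta=O(\sqrt n)$ and $\rho=O(1)$. Choose a constant $T$ such that $P(k_1-k_2<T\sqrt n/2)\ge\frac34$, and put $\theta=T/\sqrt n$. Take $g(\pi)=\pi+\theta$ on $[q/2,3/4]$, and $g(\pi)=\pi$ otherwise.

Whenever $|\pi_i(x)-q|\le q/4$, we have $g(\pi_i(z))\ge\pi_i(x)+\theta$ for large $n$. Such a neuron gains a spike if $U_i\in[\pi_i(x),\pi_i(x)+\theta)$, which has conditional probability $\theta$. With high probability there are $n-o(n)$ such neurons in Pool 2. The number of these gains differs from the sum of their conditional probabilities by a martingale of variance at most $n\theta$.

It follows that $k_2(z)\ge k_2(x)+T\sqrt n/2$ with high probability, so $Q(\mathcal E)\ge\frac12$ eventually. The right side of (3) is at most $\ln2+CT^2$. Therefore $\liminf\varepsilon>0$.

*Part 2.* Let $P_0$ be the independent law with the Target rates. If $z\ge x$, switch on the neurons in which they differ, one at a time. Since each $f_i$ is increasing,
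$$\frac{P(z)}{P_0(z)}\ge e^{-R(x)}\frac{P(x)}{P_0(x)}.$$
The patterns with $P(x)<P_0(x)/n$ have total probability at most $1/n$. By Lemma 1, a response $x$ therefore satisfies, with high probability,
$$P(z)\ge e^{-o(n)}P_0(z)\quad\text{for every }z\ge x.\tag{4}$$
The corresponding statement holds for the Distracter law $P'$.

Generate $x\sim P$ and $x'\sim P'$ from the same $U_i$. Set $y_i=\mathbf1\{U_i<p\}$, let $Q_0$ be the law of $y$, and put $z=x\vee x'\vee y$. The probability that $x_i>y_i$ is $E(\pi_i-p)_+\le\sqrt{\operatorname{Var}f_i}$, and likewise for $x'$. Hence, with high probability, $z$ differs from $y$ in $o(n)$ places, and $y$ has $pn+o(n)$ spikes in each pool.

For such $y$, we have $P_0(y)=e^{-nD+o(n)}Q_0(y)$, and the same holds with the pools exchanged. Together with (4), this gives
$$\min(P(z),P'(z))\ge e^{-nD-o(n)}Q_0(y)$$
on an event of probability tending to one. All the $o(n)$ bounds may be taken deterministic.

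For each $y$ that occurs on this event, select one corresponding $z$. Each $z$ is selected at most $e^{o(n)}$ times, because it lies within Hamming distance $o(n)$ of $y$. Summing over $y$ proves the claim.

*Part 3.* Put $\xi_1=k_1-np$, $\xi_2=k_2-nq$, $u=\xi_1+\xi_2$ and $w=\xi_1-\xi_2$. Let $\sigma^2=(p-q)/(2\ln(p/q))$, with $\sigma^2=\frac14$ at $p=\frac12$. Set $J=\tau/\sigma^2$ and define
$$P(x)=\frac{P_0(x)}Z\exp\Big(\frac{J\xi_1\xi_2}n+\frac{hw}{\sqrt n}\Big).$$
This network is homogeneous and excitatory. Jensen's inequality gives $Z\ge1$.

The Kearns–Saul inequality [10] states that $E_0e^{\lambda(x_i-p_i)}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. Therefore $E_0e^{\lambda u+\mu w}\le e^{n\sigma^2(\lambda^2+\mu^2)}$. Averaging over a centered Gaussian $\lambda$ of variance $J/(2n)$ gives
$$E_0e^{Ju^2/(4n)+\mu w}\le(1-\tau)^{-1/2}e^{n\sigma^2\mu^2}.\tag{5}$$

We have $\xi_1\xi_2=(u^2-w^2)/4$. Applying (5) with a slightly larger $\tau$ therefore bounds the density $P/P_0$ in $L^r(P_0)$ for some $r>1$, uniformly in $n$ and in bounded $h$. By the central limit theorem, $u/\sqrt n$ and $w/\sqrt n$ converge under $P$, with all moments, to independent Gaussians. Their variances are
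$$\frac{2v}{1-Jv}\quad\text{and}\quad\frac{2v}{1+Jv},$$
evaluated at $p_\infty$. The second has mean $2vh/(1+Jv)$.

We can thus choose $h=h_n\to0$ such that $Ew=0$ exactly. Complementing all neurons and exchanging the pools preserves $P$ and reverses $u$, so $Eu=0$. The rates are therefore exactly $p$ and $q$.

The count variances are $O(n)$, so homogeneity gives $c=O(1/n)$. Also $\rho\to1/(1+Jv)$, which equals $1/(1+\tau)$ when $p_\infty=\frac12$.

Finally, an error requires $w\le-\delta$. Bound $e^{-Jw^2/(4n)}$ on this event and use (5) with $\mu=-\delta/(2n\sigma^2)$. This gives
$$\varepsilon\le\exp\Big(-\frac{(1+\tau)\delta^2}{4n\sigma^2}+o(n)\Big)=e^{-(1+\tau)nD/2+o(n)}.\qquad∎$$

### Derivation of the Error Floor (Theorem 3)

Harris's inequality [5] states that increasing functions of independent bits have nonnegative covariance. The same holds for decreasing functions, and the resulting inequalities pass to limits of laws.

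In particular, $P(k_1=0)\ge q^n$ and $P(k_2=n)\ge q^n$. The readout errs with probability at least $\frac12$ on either event, and with certainty on their intersection. Hence $\varepsilon\ge q^n$.

Likewise, the patterns $\mathbf0$ and $\mathbf1$ each have probability at least $(pq)^n$ under both stimuli. Hence $\varepsilon^*\ge(pq)^n$.

For the last assertion, choose a set $A$ in Pool 1 of odd size about $\sqrt n$. Start with independent neurons, and take the AND of each with the majority vote of $A$. That vote fails with probability at most $e^{-\kappa\sqrt n}$.

Raising the initial rates by $O(e^{-\kappa\sqrt n})$ restores the prescribed rates exactly. On $A$ this follows by continuity, and elsewhere we divide the rate by the probability that the vote succeeds. The correlations are $O(e^{-\kappa\sqrt n})$.

This law and its complement share only the patterns $\mathbf0$ and $\mathbf1$. Thus $\varepsilon^*\le P(\mathbf1)=(1+o(1))(pq)^n$. ∎

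### Construction of the Feedforward Circuit (Theorem 4)

*Placing extra spikes.* Tokens arrive during $[0,1]$ as a Poisson process, and their number $K$ has mean $\lambda$. Each token carries an independent uniform ordering of each pool.

Given an initially active set $A$ in a pool and an integer $d\ge0$, discard the $d$ earliest tokens. Each remaining token, in order of arrival, activates the first silent neuron in its ordering, if there is one. Call the final active set $\Phi(A,d)$.

**Lemma 2.** *The set $\Phi(A,d)$ has size $\min(n,|A|+(K-d)_+)$. It can only grow if $A$ is enlarged, a token is added, or $d$ is lowered.*

*Proof.* The size is immediate. For monotonicity, consider one token and sets $A\subseteq B$. The first neuron outside $A$ either belongs to $B$ or is also the first neuron outside $B$. Each token therefore acts by an increasing map that never removes a neuron. Inserting another such map into a composition can only enlarge the result.

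Finally, a token is retained exactly when at least $d$ tokens precede it. The retained set thus grows when tokens are added or $d$ is lowered. ∎

In circuit terms, a token visiting a neuron sets the neuron to the OR of the two, and passes on their AND.

*The circuit.* Put $M=\lceil n^{2/3}\rceil$, $a=\lfloor np\rfloor-3M$ and $b=a-\delta$. We use the following independent sources:

* A set $X$ containing each neuron of Pool 1 independently with probability $a/n$. Put $\xi_1=|X|-a$.
* A set $Y$ containing each neuron of Pool 2 independently with probability $b/n$. Put $\xi_2=|Y|-b$.
* One stream of tokens, shared by both pools, with $|\lambda-\lambda_0|\le\frac12$. Here $\lambda_0=5M+np-\lfloor np\rfloor$.
* A variable $\zeta=\lfloor s+U\rfloor$, where $U$ is uniform on $[0,1]$ and $|s|\le\frac12$. Thus $|\zeta|\le1$, $E\zeta=s$ and $P(\zeta\ne0)=|s|$.

The provisional active sets are
$$\Phi\big(X,(2M-\xi_2-\zeta)_+\big)\ \text{ in Pool 1},\qquad \Phi\big(Y,(2M-\xi_1)_+\big)\ \text{ in Pool 2}.$$

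We then apply two gates. Let *High* be the event that at least one of $\xi_1,\xi_2,K-5M$ exceeds $M$. Let *Low* be the event that at least one of them is below $-M$. On High, all of Pool 1 fires. On Low, all of Pool 2 is silent.

The first gate is an OR with an increasing event. The second is an AND with the complement of Low, which is also increasing. By Lemma 2, every output is increasing in the sources.

Discretizing $U$ and time, with one independent bit for each time slot and each pair of orderings, exhibits the law as a limit of finite excitatory circuits. The construction is invariant in law under permutations within the pools, so the pools are homogeneous.

*Lock-in.* Hoeffding's inequality and Poisson tail bounds give $P(\text{High}\cup\text{Low})\le Ce^{-2n^{1/3}}$. Outside these events no truncation occurs for large $n$, and
$$k_2=b+\xi_1+\xi_2+K-2M,\qquad k_1=k_2+\delta+\zeta.\tag{6}$$

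*Exact rates.* By (6) and Cauchy–Schwarz, uniformly in the two parameters,
$$\big(Ek_2-nq,\ E(k_1-k_2)-\delta\big)=(\lambda-\lambda_0,\ s)+O(ne^{-n^{1/3}}).$$
The left side is continuous in $(\lambda,s)$. Brouwer's fixed point theorem therefore supplies parameters at which it vanishes. With these parameters the rates are exactly $p$ and $q$, and $s=O(ne^{-n^{1/3}})$. Equation (6) then gives $P(k_1-k_2\ne\delta)\le e^{-n^{1/4}}$ for large $n$. Since the counts are bounded by $n$, also $\rho\to0$.

*Correlations.* By (6), both count variances and their covariance equal
$$\operatorname{Var}\xi_1+\operatorname{Var}\xi_2+\lambda+O(1)=(2+o(1))nv.$$
Homogeneity gives $\operatorname{Var}k_\mu=nv[1+(n-1)c_{\mu\mu}]$ and $\operatorname{Cov}(k_1,k_2)=n^2vc_{12}$. The stated limits follow.

*Error rate.* If neither gate acts, then $k_1-k_2\ge\delta-1\ge1$. If both act, then $k_1=n$ and $k_2=0$. Neither case produces an error.

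If only Low occurs, then $k_2=0$, and an error requires $X=\emptyset$. This has probability $(1-a/n)^n=q^ne^{o(n)}$.

If only High occurs, then $k_1=n$, and an error requires $|Y|+K\ge n$. With $r=n^{1/6}$, Markov's inequality gives
$$P(|Y|+K\ge n)\le r^{-n}E\,r^{|Y|+K}\le(q+1/r)^ne^{\lambda r}=q^ne^{o(n)}.$$

Hence $\varepsilon\le q^ne^{o(n)}$, and Theorem 3 supplies the matching lower bound. ∎
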